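# Online Integer Rounding for the Skiving and Cutting Stock Problems in the Divisible Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the divisible case of the one-dimensional skiving and cutting stock problems, that is, bin covering and bin packing with item lengths $1/2,1/3,1/4,\dots$. Offline, both optima differ by less than two from the value of the continuous relaxation, which is the total item length $H$. We determine the exponent of this gap when every item must be assigned irrevocably on arrival. For skiving, a deterministic online algorithm fills $H-O(H^{1/3}\log^6H)$ bins, and the exponent $1/3$ cannot be lowered, even with randomization. For cutting, a deterministic online algorithm uses $H+2^{O(\sqrt{\log H\log\log H})}=H+H^{o(1)}$ bins, which improves the bound $H+O(\sqrt H)$ of Bar-Noy, Ladner and Tamir. Hence the online gaps of the two problems are polynomially far apart.

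**Key words:** Skiving Stock Problem, Cutting Stock Problem, Divisible Case, Gap, Online Algorithms, Unit Fractions

## 1 Introduction and Preliminaries

The *skiving stock problem* (SSP), or dual bin packing problem, asks for an assignment of given items to bins that maximizes the number of *filled* bins, i.e., bins with load at least $L$ [AJKL84, Zak03]. In the *cutting stock problem* (CSP), no load may exceed $L$, and the number of nonempty bins is minimized. An instance belongs to the *divisible case* if every item length divides $L$. We consider only this case and scale to $L=1$. An item of length $1/n$, with $n\ge2$, has *type* $n$.

For both problems, the continuous relaxation of the pattern model then has the value $H$, the total length of all items. Martinovic and Scheithauer [MS15] proved the modified integer round-down property of the divisible SSP: the *gap* between $H$ and the integer optimum is less than $2$. They also constructed gaps arbitrarily close to $22/21$. The bound $2$ for the divisible CSP goes back to [ST92], and Martinovic [Mar22] lowered both bounds to $4/3$. Without divisibility, the gap of the CSP is unbounded according to the recent preprint [OAI26].

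These rounding results need the whole supply in advance. When offcuts or orders arrive over time, it is natural to ask how well the relaxation can still be rounded. An *online algorithm* $\mathcal A$ receives a list $\sigma$ item by item and assigns each item irrevocably, without knowing the later items or their number. Its running time is not restricted. If $z_{\mathcal A}(\sigma)$ is its objective value, its *online gap* is
$$\Delta_{\mathcal A}(\sigma):=|z_{\mathcal A}(\sigma)-H(\sigma)|.$$
By the results above, this differs by less than $2$ from the loss against an optimal offline solution.

For arbitrary item lengths, a linear loss is unavoidable in both problems [CT88, vV92]. For the divisible CSP, Bar-Noy, Ladner and Tamir [BLT07] showed that an online gap of $O(\sqrt H)$ is attainable and that $\Omega(\log H)$ is necessary. We know of no published improvement of these bounds. For the divisible SSP, $O(\sqrt H)$ is also easy to obtain: each type below $\sqrt H$ gets its own bins, and the other items fill one bin after another.

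In Section 2, we show that the online gap of the SSP has exponent at least $1/3$. Sections 3 and 4 give an algorithm that attains this exponent (Theorem 8). In Section 5, we prove that the online gap of the CSP is at most $H^{o(1)}$ (Theorem 11).

All logarithms are to base $2$. The *residual* of a bin is $1$ minus its load, and the *excess* of a filled bin is its load minus $1$. For the SSP,
$$\Delta_{\mathcal A}(\sigma)=\sum_{\text{unfilled bins}}\text{load}\;+\sum_{\text{filled bins}}\text{excess}.\tag{1}$$
For the CSP, the online gap is the total residual of the nonempty bins.

**Remark 1.** For upper bounds, we may assume that a number $T\ge H$ is known and that $T$ is a sufficiently large power of $8$. Indeed, fix a large $i_0$ and cut the list into consecutive maximal segments of total length at most $8^{i_0},8^{i_0+1},\dots$. This can be done online. If each segment is treated in new bins, the gaps add up, and only values $8^i=O(H+1)$ occur.

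## 2 Lower bounds for the skiving stock problem

Both bounds of this section hold even if the algorithm knows $T$.

**Theorem 2.** *Let $T$ be a sufficiently large integer. For every deterministic online algorithm $\mathcal A$ for the divisible SSP, there is a list $\sigma$ with $H(\sigma)\le T$ and $\Delta_{\mathcal A}(\sigma)\ge T^{1/3}/5$.*

**Proof.** Let $N=\lfloor T^{1/3}\rfloor$ and $w=1/(4N^2)$. The $N$ intervals $[1/n-w,\,1/n]$ with $N\le n<2N$ are disjoint subsets of $(0,1/N]$. We extend the list as long as its total length is at most $T-1$.

If every interval contains the residual of some bin, we stop, and (1) gives a gap of at least $N-1$. Otherwise, we present an item of a type $n$ whose interval contains no residual. If this item fills a bin, the excess is greater than $w$.

If we never stop early, then $H>T-1$ and $(1+w)z_{\mathcal A}\le H$ hold at the end. The gap is then at least $(T-1)/(4N^2+1)$. ∎

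**Theorem 3.** *There is a constant $c>0$ with the following property. For every sufficiently large integer $T$ and every randomized online algorithm for the divisible SSP, some fixed list of total length at most $T$ has expected online gap at least $c\,T^{1/3}/\log^{2/3}T$.*

**Proof.** Let $N=\lfloor(T\log T)^{1/3}\rfloor$ and $w=1/(4N^2)$. The set $P$ of primes in $[N,2N)$ has $\Omega(N/\log N)$ elements. Let $G$ be the supremum of the expected gap over all lists of total length at most $T$. We may assume $G\le|P|/20\le T/20$.

We present $T$ phases. In each phase, $p\in P$ is drawn uniformly and independently, and $(p-1)/2$ items of type $p$ arrive. The total length lies between $T/3$ and $T/2$.

Call a bin *tight* if its excess is at most $w$ at the moment it becomes filled. If this happens in a phase with prime $p$, the bin began the phase with load greater than $1/2$ and with a residual in $[j/p-w,\,j/p]$ for some $1\le j<p$. Such fractions with different denominators $p,p'$ differ by at least $1/(pp')>w$. Hence a given bin qualifies for at most one prime.

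By (1), the expected number of unfilled bins with load greater than $1/2$ is at most $2G$ at the start of each phase. The expected number of tight bins is therefore at most $2GT/|P|\le T/10$. The expected number of filled bins is at least $T/3-G$, so on average at least $T/6$ of them are not tight. Now (1) gives $G\ge wT/6$, which proves the assertion. ∎

## 3 An online algorithm for the skiving stock problem

Let $T=R^3$, where $R$ is a large power of $2$. Every type $n<R$ fills its own bins, one after another. All items of types $n\ge R^2$ together fill one bin after another. By (1), these two groups contribute at most $2R+1$ to the gap.

The remaining types are split into the $\log R$ ranges $[N,2N)$ with $N=R,2R,\dots,R^2/2$. Each range uses its own bins. We fix one range for this section and the next.

A bin containing only one type can be filled exactly, but we can afford such bins for only about $R$ types at a time. Some bins must therefore be interrupted and completed with types that are still unknown. We use two devices for this.

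- Bins with a sufficiently large residual enter a *tower*, which keeps their residuals spread out. This is in the spirit of local balancing algorithms for routing [AL94].
- Nearly full bins are completed with items of almost the same length. Since these items may be slightly too short, the bins receive a few longer items in advance.

**Parameters.** We set
$$J=\frac NR,\qquad B=\frac RJ,\qquad r=2\log R,\qquad \eta=\frac1{80r},\qquad S=\frac{2r}{\eta},$$
$$\Lambda=\frac{1024S}{\eta},\qquad q=\Lambda R,\qquad Q=qJ,\qquad K=8S\Lambda J,\qquad k=64R.$$
Apart from $\eta$, these are positive integers, and so is $K/r$. Since $S\Lambda=O(\log^5R)$, we may assume $24S\Lambda<R$. Then $3K<N$ and
$$(1+\eta)^S\ge2^{2r}=R^4\ge q^2.\tag{2}$$

**Classes.** A *unit* is the length $1/(NR)$. The *class* of type $n$ is $a=\lfloor NR/n\rfloor\in[R/2,R]$. An item of class $a$ is thus at least $a$ and less than $a+1$ units long. The types of class $a$ lie in an interval of length $NR/(a(a+1))<4J$, so there are at most $4J$ of them.

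**Queues.** Every type $n$ has a queue of $B$ bins, initially empty, which we call bins *of type $n$*. The first of them is *active*. Whenever it leaves the queue, an empty bin is appended. This event is a *renewal* in the class of $n$. A bin that leaves its queue becomes either *closing* or *loose*. We also keep a *cache* of at most $k$ types, initially empty.

**Closing bins.** A closing bin of type $n$ with $n-j$ items has the *threshold* $\theta=\text{residual}/j$. It *accepts* every item of its class whose length is at least $\theta$. If it is still unfilled at the $B$-th renewal in its class after its own, it ceases to be closing and becomes *expired*. A closing or expired bin is *finished* as soon as it is filled.

**The tower.** For $0\le i\le S$, *floor* $i$ consists of the *cells* $2iq,\dots,2iq+q-1$. A cell on floor $S$ may hold any number of bins, and a cell on floors $1,\dots,S-1$ may hold one. On floor $0$, cell $0$ is always *vacant*, and all other cells are regarded as permanently *occupied*. A cell on any other floor is occupied if it holds a bin, and vacant otherwise.

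A loose bin with a residual of $d$ units has the *position* $\lfloor d/J\rfloor+2S+1$. As soon as this number is a cell of floor $S$, the bin enters that cell and is no longer loose.

A *move of class $a$* takes a bin from a cell $z$ to a vacant cell $z'$ on the next lower floor. It is possible if some integer $j$ satisfies
$$|(z-z')J-ja|<2J.\tag{3}$$
Since $z-z'>q$, we have $j\ge1$. The move opens $j$ *slots* in the bin, each for one item of class $a$. A bin may move on while it still has free slots. On reaching cell $0$ it leaves the tower, and it is *finished* once all its slots are used.

---

**Algorithm 1** (skiving, types in $[N,2N)$)

For an item of type $n$ and class $a$, perform the first step that applies. Break ties by any fixed rule.

1. If there is a free slot of class $a$, use it.
2. If a move of class $a$ is possible, perform it and use one of the new slots.
3. If a closing bin accepts the item, put it there.
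4. If there is an expired or loose bin, put the item there.
5. Suppose that the queue of some type $n'>n$ of class $a$ contains a bin with fewer than $K/r$ items whose types $\nu<n'$ satisfy $\lfloor\log(n'-\nu)\rfloor=\lfloor\log(n'-n)\rfloor$. Put the item into this bin, and call it a *supplement*.
6. If $n$ is in the cache, put the item into the active bin of type $n$. If this bin now has at least $n-2K$ items, it leaves its queue and becomes closing.
7. Otherwise, a *miss* occurs. Add $n$ to the cache. If the cache now has $k+1$ types, remove the one that entered first. Its active bin leaves its queue and becomes loose. In either case, return to Step 1 with the same item.

---

The cache rule implies that any $k$ consecutive misses have pairwise different types. By Step 4, a loose bin enters the tower before the next miss occurs.

**Lemma 4.** *The following statements are true.*

i) *The position of a loose bin is never below floor $S$.*

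ii) *The threshold of a closing bin of type $n$ is at most $1/n$ and never increases. If the bin is filled before it expires, its excess is less than $3K$ units.*

iii) *A bin finished through the tower is filled, and its excess is less than $2K$ units.*

**Proof.** i) The rounded logarithm in Step 5 takes at most $\log(4J)\le r$ values. Hence a bin receives at most $K$ supplements. By Step 6, a bin of type $n$ leaves its queue with at most $n-K$ items. Each supplement exceeds $1/n$ by less than one unit, so the residual is then at least
$$KR/2-K\ge KR/4=2SQ$$
units. The initial position is therefore at least $2Sq$. One item lowers the position by at most $R+1\le q$, so floor $S$ cannot be skipped.

ii) When the bin becomes closing, all its items have length at least $1/n$. Thus $\theta\le1/n$. An item of length at least $\theta$ does not increase $\theta$, and it fills the bin if $j=1$. So the bin receives at most $n$ items. At most $3K$ of them have a type other than $n$, and each of these exceeds $1/n$ by less than one unit.

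iii) Suppose that the bin enters cell $z$ with a residual of $d$ units, so that $(z-2S-1)J\le d<(z-2S)J$. Let $\Sigma$ be the sum of the numbers $ja$ over its $S$ moves. By (3), we have $|\Sigma-zJ|<2SJ$, and hence
$$d<\Sigma<d+(4S+1)J.$$
The number of slots is at most $2\Sigma/R\le2(z+2S)J/R\le K$. The items in them have a total length between $\Sigma$ and $\Sigma+K$ units. Since $(4S+1)J\le K$, the assertion follows. ∎

The supplements keep the number of closing bins small.

**Lemma 5.** *At any time, each class has at most $M:=4r^2+2$ closing bins.*

**Proof.** Let $b_1,\dots,b_u$ be the current closing bins of a class. Let $n_1,\dots,n_u$ be their types, and suppose that they became closing at times $t_1<\dots<t_u$. At time $t_{i+1}$, an item of type $n_{i+1}$ reached Step 6, so $b_i$ did not accept it. Lemma 4 ii) gives $n_1<\dots<n_u$.

Let $2\le i<u$. The bin $b_i$ was already in its queue at time $t_1$. Otherwise, the renewal that appended $b_i$ and the $B-1$ renewals that made it active would have caused $b_1$ to expire.

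At time $t_1$, Step 5 did not apply to an item of type $n_1$. Hence $b_i$ contains $K/r$ supplements of types $\nu$ with $n_i-\nu>(n_i-n_1)/2$. Each of them exceeds $1/n_i$ by at least $(n_i-n_1)/(2n_i^2)$. At time $t_i$, the bin lacks at most $2K$ items. From then on, its threshold satisfies
$$\theta\le\frac1{n_i}-\frac{n_i-n_1}{4r\,n_i^2}.$$
Since $b_i$ did not accept type $n_{i+1}$, we obtain
$$\frac{n_{i+1}-n_i}{n_i^2}>\frac1{n_i}-\frac1{n_{i+1}}>\frac{n_i-n_1}{4r\,n_i^2}.$$
Thus $n_{i+1}-n_1>(1+\frac1{4r})(n_i-n_1)$, and these differences at least double every $4r$ steps. They start at $n_2-n_1\ge1$ and stay below $4J\le2^r$. Therefore $u-2\le4r^2$. ∎

## 4 The stability of the tower

It remains to show that bins do not pile up on floor $S$. At a miss of class $a$, no move of class $a$ is possible. We will see that this makes the occupied part of some floor almost periodic with period $a$. If few moves occur, one set has many approximate periods, and an addition theorem rules this out.

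We use Kneser's theorem in the following form, see [Nat96, Chapter 4]. Let $Y$ be a nonempty subset of a finite abelian group, let $JY=Y+\dots+Y$ be its $J$-fold sumset, and let $G$ be the stabilizer of $JY$. Then
$$|JY|\ge J\,|Y+G|-(J-1)|G|.\tag{4}$$

We number the misses consecutively. The state *at* a miss is the state just before Step 7 is performed.

**Lemma 6.** *Suppose that floor $S$ holds a bin at miss $s$ and that miss $s+k$ occurs. Then there is $k'\in\{1,\dots,k\}$ such that at least $2Sk'$ moves take place between the misses $s$ and $s+k'$.*

**Proof.** Identify cell $z$ with the set $\{zJ,\dots,zJ+J-1\}$. Floor $i$ then becomes an interval $I_i$ of $Q$ integers. Let $A_i\subseteq I_i$ be the union of its occupied cells. At every miss of class $a$, we have
$$\bigl(A_i+\{-J,\dots,J\}+a\mathbb Z\bigr)\cap I_{i-1}\subseteq A_{i-1}\qquad(1\le i\le S).\tag{5}$$
Indeed, let $v\in A_i$ lie in cell $z$, and let $v+e-ja\in I_{i-1}$, with $|e|\le J$, lie in cell $z'$. Then (3) holds. Since Step 2 did not apply, $z'$ is occupied.

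**Choice of a floor.** From now on, $A_i$ refers to miss $s$, and $\alpha_i=|A_i|$. By (5) and $Q\ge a$, a nonempty floor has a nonempty floor below it, and a full floor has a full floor below it. Floor $S$ is nonempty and floor $0$ is not full. Hence $J\le\alpha_i\le Q-J$ for all $i$.

The ratios $\omega_i=\alpha_i/(Q-\alpha_i)$ thus lie in $(1/q,q)$. By (2), some $i\ge1$ satisfies $\omega_{i-1}\le(1+\eta)\omega_i$. We fix this $i$ and write
$$I=I_i,\qquad A=A_i,\qquad \alpha=\alpha_i,\qquad \gamma=\min\{\alpha,Q-\alpha\}>0.$$
The inequality between the ratios reads $Q(\alpha_{i-1}-\alpha)\le\eta\alpha(Q-\alpha_{i-1})$, which implies
$$\alpha_{i-1}\le\alpha+\eta\gamma.\tag{6}$$
Set $k'=\lceil128\gamma/(\Lambda J)\rceil$. Since $\gamma\le Q/2$, we have $k'\le k$. Assume that fewer than $2Sk'$ moves take place between the misses $s$ and $s+k'$.

**Approximate periods.** Let $X$ be the set of classes of the misses $s,\dots,s+k'-1$. Their types are different, so
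$$|X|\ge k'/(4J).\tag{7}$$
Consider one of these misses, with class $a$ and occupied sets $A_i'$ and $A_{i-1}'$. We claim that these sets differ from $A_i$ and $A_{i-1}$, respectively, in at most $\eta\gamma$ elements. For $k'=1$, they do not differ at all. For $k'\ge2$, we have $k'\le256\gamma/(\Lambda J)$. Each move, and each of the at most $k'$ entries into the tower, changes at most one cell per floor. The number of changed elements is thus at most $3Sk'J\le768S\gamma/\Lambda\le\eta\gamma$.

Let $\Pi=A_i'+\{-J,\dots,J\}+a\mathbb Z$. From (5), (6) and $A_i'\subseteq\Pi$, we get
$$|\Pi\cap I_{i-1}|\le\alpha+2\eta\gamma,\qquad |A\setminus\Pi|\le\eta\gamma,\qquad |I\setminus\Pi|\le Q-\alpha+\eta\gamma.$$
Suppose that $\Pi$ consists of $\pi$ residue classes modulo $a$. Every residue class meets every floor at least $\Lambda$ times. The first and third inequalities therefore give $\min\{\pi,a-\pi\}\le2\gamma/\Lambda\le\eta\gamma$. The numbers of elements of $\Pi$ in two intervals of equal length differ by at most $\min\{\pi,a-\pi\}$. Hence $|\Pi\cap I|\le\alpha+3\eta\gamma$, and so
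$$|A\setminus A_i'|\le\eta\gamma,\qquad |(\Pi\cap I)\setminus A|\le4\eta\gamma.\tag{8}$$

For an integer $x\ge0$, let $D(x)$ be the number of pairs $(v,v+x)\in I^2$ with exactly one member in $A$. If $x$ is a multiple of $a$, or if $x\le J$, every such pair has a member in one of the two sets in (8). Each element belongs to at most two pairs. Consequently,
$$D(x)\le10\eta\gamma\qquad\text{if $x\le J$ or $x$ is a multiple of some $a\in X$.}\tag{9}$$
Since $I$ is an interval, we also have $D(x+x')\le D(x)+D(x')$ for all $x,x'\ge0$.

**Sums of periods.** Every nonnegative integer combination of elements of $X$ can be rewritten with at most $r$ nonzero coefficients. We recall the argument from [ES06]. Any $r+1$ elements of $X$ have $2^{r+1}=2R^2>(r+1)R+1$ subsets, so two disjoint nonempty subsets have the same sum. If all $r+1$ coefficients are positive, we can shift them from one subset to the other until one vanishes.

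Let $a_0=\max X$, and let $Y$ be the image of $X+\{0,1\}$ in $\mathbb Z/a_0\mathbb Z$. Then $|Y|\ge|X|$. Consider an integer $x\ge2JR$ whose residue lies in $JY$. It is the sum of $J$ elements of $X$, a number in $\{0,\dots,J\}$, and a nonnegative multiple of $a_0$. Hence it is a sum of at most $r+1$ numbers covered by (9), and
$$D(x)\le10(r+1)\eta\gamma\le\gamma/4.\tag{10}$$

i) **Case 1:** $JY=\mathbb Z/a_0\mathbb Z$. Then (10) holds for all $x\ge2JR$, and $D(x)\le2\gamma$ holds for every $x$. This yields the contradiction
$$\frac{\gamma Q}2\le\alpha(Q-\alpha)=\sum_{x=1}^{Q-1}D(x)\le4JR\gamma+\frac{\gamma Q}4=\gamma Q\Bigl(\frac4\Lambda+\frac14\Bigr).$$

ii) **Case 2:** $JY\ne\mathbb Z/a_0\mathbb Z$. The stabilizer $G$ is then a proper subgroup. Since $Y$ contains two consecutive residues, $|Y+G|\ge2|G|$. From (4) and (7), we obtain
$$|JY|\ge J|X|/2\ge k'/8\ge16\gamma/(\Lambda J).$$
Every residue modulo $a_0$ occurs at least $\Lambda J/4$ times in $(Q/4,Q/2]$, and $Q/4\ge2JR$. So at least $4\gamma$ integers $x$ in this interval satisfy (10).

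Let $C\in\{A,\,I\setminus A\}$ have $\gamma$ elements. For $x\le Q/2$, each element of $C$ belongs to a pair $(v,v+x)\in I^2$. If (10) holds, at least $(\gamma-D(x))/2\ge3\gamma/8$ of these pairs lie entirely in $C$. Summing over $x$ gives at least $3\gamma^2/2$ different two-element subsets of $C$, which is impossible. ∎

**Lemma 7.** *The tower never holds more than $2Sq+2k$ bins.*

**Proof.** The tower is empty up to the first miss. Consider a later moment. Let $s_1$ be the latest miss, let $s_0\le s_1$ be the latest miss at which floor $S$ was empty, and put $e=s_1-s_0$.

At miss $s_0$, the tower held at most $(S-1)q$ bins, and at most $e+1$ bins have entered since. So at most $Sq+e$ bins have been in the tower since then, and each has made at most $S$ moves.

Starting with $s=s_0+1$, we apply Lemma 6 and replace $s$ by $s+k'$ as long as $s+k\le s_1$. This accounts for at least $2S(e-k)$ moves. Hence $2(e-k)\le Sq+e$, that is, $e\le Sq+2k$. ∎

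We can now prove the first main result.

**Theorem 8.** *There is a deterministic online algorithm for the divisible SSP that fills at least $H-O(H^{1/3}\log^6H)$ bins on every list of total length $H\ge4$.*

**Proof.** Let $H_N$ be the total length of the items in the range $[N,2N)$. We estimate the contributions to (1) of the bins of this range.

Apart from the active bins of the cached types, the bins in the queues contain only supplements. Their total load is at most $NB\cdot K/N=8S\Lambda R$.

The other unfinished bins are the following:

- at most $k$ active bins of cached types;
- at most $RM$ closing bins, by Lemma 5;
- at most $M+1$ expired or loose bins, since a renewal occurs only when there are none;
- at most $2Sq+2k$ bins in the tower, by Lemma 7;
- at most $R$ bins that have left the tower, since all free slots of one class are in a single bin.

These are $O(S\Lambda R)$ bins. Each has load less than $2$ and so contributes at most $1$.

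By Lemma 4, a finished bin that has not expired has an excess of less than $3K$ units, which is $24S\Lambda/R^2$. There are at most $H_N$ such bins.

Every renewal releases a bin that is now finished or belongs to the list above. So there have been at most $H_N+O(S\Lambda R)$ renewals. A bin that expires was closing immediately before each of $B$ renewals in its class. By Lemma 5, at most $(M/B)(H_N+O(S\Lambda R))$ bins have expired. Each has an excess of less than $1/N$ once it is finished, and $BN=R^2$.

Altogether, the range contributes $O(S\Lambda(R+H_N/R^2))$. We have $S\Lambda=O(\log^5R)$ and $\sum_NH_N\le R^3$. Summing over the $\log R$ ranges gives a gap of $O(R\log^6R)$, and Remark 1 completes the proof. ∎

## 5 A subpolynomial gap for the cutting stock problem

In the SSP, a nearly full bin contributes almost $1$ to the gap. In the CSP, it contributes only its residual. We can therefore keep many such bins open and reserve their residuals for types that have appeared before, even though these types may never return.

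The notation of this section is independent of Sections 3 and 4. Let $T\ge H$ be a large power of $8$, and put
$$\ell=\log T,\qquad y=2^{\lceil\sqrt{\ell\log\ell}\,\rceil},\qquad g=3\ell,\qquad d=2^{3\ell/\log y},\qquad \Gamma=11g^2d.$$
A type is *rough* if all its prime factors exceed $y$. A positive integer below $T^3$ has at most $3\ell/\log y$ prime factors greater than $y$, counted with multiplicity. It thus has at most $d$ rough divisors.

The next lemma shows that a few types, chosen from a large set, suffice to fill a small residual almost exactly. Its divisor count follows an idea used for sums of unit fractions by Croot [Cro03] and Korsky [Kor26]. In place of their Fourier analysis, we use Banaszczyk's transference theorem [Ban93]: for a Euclidean lattice of rank $u$, the covering radius times the length of a shortest nonzero dual vector is at most $u/2$.

**Lemma 9.** *Let $N\le T$, let $W$ be a set of $k$ rough types in $[N,2N)$, and let $\Gamma/k\le\tau\le1$. Then there are integers $c_n\ge0$ for $n\in W$, at most $g$ of them nonzero, such that*
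$$\tau-\frac2T\le\sum_{n\in W}\frac{c_n}n\le\tau.$$

**Proof.** Let $h=k/(10d)$ and $\beta=g/h$. We have $h\ge1$ and $k\le N\le T$.

Call a type $n$ *close* to an integer $t\in(2h,T^2]$ if some multiple of $n$ lies in $[t-2h,t+2h]$. This interval contains at most $5h$ integers, all positive and less than $T^3$. So at most $5hd=k/2$ types of $W$ are close to $t$.

By averaging, for every set of such integers there is a type close to at most half of them. Repeating this choice, we find types $n_1,\dots,n_u\in W$, with $1\le u\le g$, such that no integer in $(2h,T^2]$ is close to all of them.

We claim that
$$\max_i|n_iv_i-t|\ge h\qquad\text{for all $v\in\mathbb Z^u\setminus\{0\}$ and all real $t$ with $|t|\le T^2$.}\tag{11}$$
If $|t|\ge3h$, some $n_i$ is not close to $\lfloor|t|\rfloor$, and then $|n_iv_i-t|>2h-1\ge h$. If $|t|<3h$, any index with $v_i\ne0$ gives $|n_iv_i-t|\ge N-3h\ge h$.

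Equip $\mathbb R^u$ with the Euclidean norm defined by
$$\|c\|^2=\sum_{i}\Bigl(\frac{c_i}{\beta n_i}\Bigr)^2+T^2\Bigl(\sum_i\frac{c_i}{n_i}\Bigr)^2.$$
Its dual norm is given by
$$\|v\|_*^2=\min_{t\in\mathbb R}\Bigl\{\beta^2\sum_i(n_iv_i-t)^2+\frac{t^2}{T^2}\Bigr\}.$$
By (11), every nonzero $v\in\mathbb Z^u$ has $\|v\|_*\ge\min\{\beta h,T\}=g$. By the transference theorem, every point of $\mathbb R^u$ is within distance $1$ of $\mathbb Z^u$.

We apply this to the point with coordinates $n_i(\tau-1/T)/u$ and obtain an integer vector $c$. The second term of the norm shows that $\sum_ic_i/n_i$ differs from $\tau-1/T$ by at most $1/T$. The first term shows that
$$\frac{c_i}{n_i}\ge\frac{\tau-1/T}{g}-\beta\ge0,$$
where we used $\tau-1/T\ge10g^2d/k=g\beta$. ∎

We now fix $N\le T$ and pack the rough types in $[N,2N)$. A *slot of type $n$* is a space of length $1/n$ reserved in a bin. Free slots count as part of the residual.

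Types and bins are kept on levels $i=0,1,2,\dots$, and an overfull level is merged into the next one, much as in the dynamic data structures of [BS80]. Let $W_i$ be the set of types on level $i$. These sets are disjoint and initially empty. Put
$$k_i=y^{i+1},\qquad \tau_i=2\Gamma/k_i,\qquad b_i=(2g+1)^i.$$
A bin that has no free slot and is not loose is *finished* and leaves its level.

---

**Algorithm 2** (cutting, rough types in $[N,2N)$)

**Normal operation.** An item of type $n$ uses a free slot of its type if there is one. Otherwise, remove $n$ from its level, if any, and add it to $W_0$. Open a new bin on level $0$ with $n$ slots of type $n$, and use one of them. If now $|W_0|\ge k_0$, clear level $0$.

**Clearing level $i$.** Normal operation is suspended during the following steps.

1. Every bin on level $i$ with residual at least $\tau_i$ becomes *loose*, and its free slots are cancelled.
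2. As long as some loose bin has residual at least $2\tau_i$, put the arriving items into such a bin, whatever their types.
3. Treat the loose bins one after another. Apply Lemma 9 to the residual of the bin and to those types of $W_i$ that have so far received slots in fewer than $2gb_i$ bins during this step. Open $c_n$ slots of each type $n$. The bin is then no longer loose.
4. Transfer all types and bins of level $i$ to level $i+1$. If now $|W_{i+1}|\ge k_{i+1}$, clear level $i+1$.

---

**Lemma 10.** *Algorithm 2 is well defined, and no load exceeds $1$. Every finished bin has residual at most $2/T$. At any time, the unfinished bins have total residual at most $2^{O(\sqrt{\ell\log\ell})}$.*

**Proof.** We show that the following statements hold for all $i$, both during normal operation and at the start of each clearing.

(a) The free slots on level $i$ have types in $W_i$, and each type in $W_i$ has free slots in at most $b_i$ bins.

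(b) $|W_i|\le2k_i$.

(c) For $i\ge1$, each bin on level $i$ has residual less than $2\tau_{i-1}$.

Normal operation preserves them, because a type returns to level $0$ only if it has no free slot. By (a), level $i$ has at most $b_i|W_i|$ bins.

Consider a clearing of level $i$. Since $k_i\le|W_i|\le N$, every item has length at most $1/N\le\tau_i$. So the items in Step 2 fit, and afterwards every loose bin has a residual in $[\tau_i,2\tau_i)$.

In Step 3, at most $b_i|W_i|$ bins use at most $g$ types each. Hence at most half of the types in $W_i$ ever reach the limit $2gb_i$. At least $k_i/2$ types remain available, and Lemma 9 applies because $\tau_i=\Gamma/(k_i/2)$.

After this step, each type of $W_i$ has free slots in at most $b_i+2gb_i=b_{i+1}$ bins. Every bin on level $i$ has residual less than $2\tau_i$, whether it was loose or not. Since $W_i$ and $W_{i+1}$ are disjoint, Step 4 preserves (a) and (c). Level $i+1$ had fewer than $k_{i+1}$ types and receives at most $2k_i\le k_{i+1}$ more, which gives (b).

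In a bin that is not loose, the free slots fit and leave at most $2/T$ unreserved. This proves the assertions on loads and finished bins.

Level $0$ has total residual at most $2k_0=2y$. Level $i\ge1$ has total residual at most
$$2k_ib_i\cdot2\tau_{i-1}=8\Gamma y\,(2g+1)^i.$$
These bounds remain valid during Steps 1–3, which add no bins and increase no residual. A level $i$ can be cleared only if $y^{i+1}\le T$, so only levels $i\le\ell/\log y$ are used. Finally, $y$, $\Gamma$ and $(2g+1)^{\ell/\log y}$ are all at most $2^{O(\sqrt{\ell\log\ell})}$. ∎

This leads to the second main result.

**Theorem 11.** *There is a deterministic online algorithm for the divisible CSP that uses at most $H+2^{O(\sqrt{\log H\log\log H})}$ bins on every list of total length $H\ge4$.*

**Proof.** Items of types $n>T$ are packed separately, and a new bin is opened only when an item does not fit into the current one. All these bins except the last have residual less than $1/T$. Their total residual is at most $3$.

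For the types $n\le T$ that are not rough, we use an online form of the familiar merging of equal unit fractions, see for instance [Kor26]. Let $p\le y$ be the least prime factor of $n$. Items of type $n$ are put into *containers* with $p$ places. When no place is free, we create a new container and treat it as an arriving item of type $n/p$, or as a whole bin if $n=p$. The recursion ends because the types decrease.

Each type has at most one incomplete container. The free places therefore have total length at most $\sum_{n=2}^Ty/n\le y\ell$.

It remains to pack items and containers of rough types $n\le T$, whose total length is at most $T+y\ell\le2T$. We split these types into at most $\ell+1$ ranges $[N,2N)$ and run Algorithm 2 on each. There are at most $4T$ finished bins, and their total residual is at most $8$. Lemma 10 bounds the residual of the other bins.

The gap is thus at most $2^{O(\sqrt{\ell\log\ell})}$, and Remark 1 completes the proof. ∎

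Theorems 2, 3, 8 and 11 together determine both exponents.

**Corollary 12.** *In the divisible case, the infimum of all $\varepsilon>0$ for which some online algorithm guarantees a gap of $O(1+H^{\varepsilon})$ is $1/3$ for the SSP and $0$ for the CSP. The same values hold for the expected gap of randomized algorithms.*

## 6 Conclusion and outlook

We have determined, up to factors $H^{o(1)}$, how closely the continuous relaxation of a divisible instance can be rounded online. Offline, both problems have a gap of at most $4/3$. Online, skiving loses $H^{1/3+o(1)}$ bins in the worst case, whereas cutting loses only $H^{o(1)}$.

The lower-order factors remain open. For deterministic skiving, our two bounds differ by a factor $O(\log^6H)$. For cutting, Theorem 11 does not reach the lower bound $\Omega(\log H)$ of [BLT07], and we do not know whether a polylogarithmic gap is attainable. Our constants are large, so it would also be useful to know whether simpler rules achieve the same exponents.
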